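\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Target}{\mathcal{X}_{\star}}
\newcommand{\Unsafe}{\mathcal{X}_{\oslash}}
\newcommand{\ERA}{E_{\mathrm{RA}}}
\newcommand{\ES}{E_{\mathrm{S}}}
\newcommand{\aRA}{\alpha_{\mathrm{RA}}}
\newcommand{\bRA}{\beta_{\mathrm{RA}}}
\newcommand{\aS}{\alpha_{\mathrm{S}}}
\newcommand{\bS}{\beta_{\mathrm{S}}}
\DeclareMathOperator{\interior}{int}

\title{Continuous-Time Supermartingale Certificates:\\
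A Corrected Rule with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the reach-avoid-stay rule of Neustroev, Giacobbe, and Lukina for stochastic differential equations evolving in a compact set.
The rule as printed is false: a valid certificate can promise a stay probability arbitrarily close to one when the true probability is zero.
We add two conditions that the original argument uses without stating them.
The generator must be nonpositive on the innermost sublevel set, and the minimum of the two decrease rates must have infinite integral.
We then recover both original probability bounds, with the stay probability conditioned on successful arrival.
Neither added condition can be dropped.
With both in place, the unconditional form is guaranteed exactly when the stay bound does not exceed the reach-avoid bound.
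The reach-avoid part needs neither condition.
The main proof uses only It\^o's formula and Markov's inequality, and it also yields an explicit deadline for reaching the target.
\end{abstract}

\section{Introduction}

A safety guarantee for a controlled physical system is only as reliable as the proof rule behind it.
Typical requirements are that the system arrives in a target region (reachability), keeps away from unsafe states (avoidance), and remains in the target afterwards (persistence).
For stochastic systems, a supermartingale certificate reduces such requirements to pointwise inequalities on one function \citep{kushner,prajna}.
A machine can check the inequalities, but a person must still check the rule, so its proof should be short.

\citet{ngl}, henceforth NGL, proposed a rule that covers all three requirements in continuous time.
Their Theorem~1 reads a reach-avoid probability $\varepsilon$ and a stay probability $\delta$ off four levels of a certificate.
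Their proof first uses a recurrence criterion to show that the certificate value leaves an interval in finite time.
It then uses supermartingale theory to bound the probability of leaving on the wrong side.

These two stages can be replaced by one inequality.
We charge each path its final certificate value plus the decrease accumulated along the way, and we set a deadline so late that missing it costs as much as entering the unsafe set.
Every failure is then expensive, while the expected cost equals the initial value of the certificate.
Markov's inequality bounds both kinds of failure together, with no loss in the constant.

The stay part of the printed theorem is false, so we do not prove that theorem as it stands.
Its hypotheses allow the certificate to grow inside its innermost sublevel set.
A path can therefore make infinitely many attempts to escape from the target, and one of them can eventually succeed.

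Our contribution has two parts.
First, we prove the reach-avoid claim of NGL under its original conditions (Corollary~\ref{cor:ra}), and the whole rule under two added conditions.
For the whole rule we obtain the original constants, with the stay bound conditioned on arrival (Theorem~\ref{th:main}), and without conditioning if $\delta\le\varepsilon$ (Corollary~\ref{cor:literal}).
Second, we show by one-dimensional examples that neither added condition, nor the restriction $\delta\le\varepsilon$, can be removed (Proposition~\ref{pr:counter}).

\section{Problem Statement}

Let $W$ be a $k$-dimensional Wiener process on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\Prob)$ that satisfies the usual conditions.
The control policy is fixed throughout, so we absorb it into the coefficients and consider
\begin{equation}\label{eq:sde}
  \dd X_t=f(t,X_t)\,\dd t+g(t,X_t)\,\dd W_t,\qquad X_0=x_0,
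\end{equation}
on a compact set $\X\subset\R^l$.

\begin{definition}[NGL, Definition~1]\label{df:spec}
A \emph{reach-avoid-stay (RAS) specification} consists of Borel target and unsafe sets $\Target,\Unsafe\subseteq\R_+\times\X$, an initial set $\X_0\subseteq\X$, and numbers $\varepsilon,\delta\in[0,1)$.
To a random time $\tau$ we associate the events
\begin{align*}
  \ERA&\triangleq\bigl\{(\tau,X_\tau)\in\Target\text{ and }(t,X_t)\notin\Unsafe\text{ for all }t<\tau\bigr\},\\
  \ES&\triangleq\bigl\{(t,X_t)\in\Target\text{ for all }t\ge\tau\bigr\}.
\end{align*}
The specification is \emph{satisfied} if each $x_0\in\X_0$ admits an almost surely (a.s.) finite $\tau$ with $\Prob[\ERA]\ge\varepsilon$ and $\Prob[\ES]\ge\delta$.
\end{definition}

\subsection{Model Assumptions \& Further Notation}

The coefficients $f$ and $g$ are Lipschitz.
NGL confine their attention to $\X$, and a certificate carries no information outside that set.
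As they suggest, we take this to mean that solutions issuing from $\X_0$ remain in $\X$ a.s.; Remark~\ref{rm:exit} weakens this convention.

NGL also assume that $f$ and $g$ vanish at the origin and have bounded continuous $x$-derivatives, that the target contains the origin, that $\X_0$ is compact, and that the initial and target states are interior to the safe states.
Our proofs do not need these assumptions, and our counterexamples satisfy them.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and set $\inf\emptyset=\infty$.
Interiors of subsets of $\R_+\times\X$ are relative to that space.
The sublevel sets of a function $V$ are
\[
  L_\gamma\triangleq\{(t,x)\in\R_+\times\X\mid V(t,x)\le\gamma\}.
\]

\subsection{A Primer on Stochastic Calculus}

Let $V$ be bounded and continuous on $\R_+\times\X$, and of class $C^{1,2}$ near $(0,\infty)\times\X$.
The generator of \eqref{eq:sde} acts on it by\footnote{The formula displayed by NGL omits the mixed second derivatives. They do not contribute when $gg^\top$ is diagonal, as it is in their experiments and in our examples.}
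\[
  \G V\triangleq\partial_tV+f^\top\nabla V+\tfrac12\operatorname{tr}\bigl(gg^\top\nabla^2V\bigr).
\]
The process $Y_t\triangleq V(t,X_t)$ is bounded and continuous.
For a constant $s>0$ and bounded stopping times $s\le\sigma\le\tau$, It\^o's formula states that
\begin{equation}\label{eq:ito}
  Y_\tau-\int_\sigma^\tau\G V(t,X_t)\,\dd t
  =Y_\sigma+\int_\sigma^\tau(\nabla V^\top g)(t,X_t)\,\dd W_t.
\end{equation}
The last integrand is bounded by compactness, so the stochastic integral has mean zero given $\F_\sigma$ \citep[Sections~3.2 and~3.3]{ks}.

\section{Reach-Avoid-Stay Certificates}

Call a Borel function $r\colon\R_+\to(0,\infty)$ a \emph{rate} if $\int_0^\infty r(t)\,\dd t=\infty$.
Inequalities involving $\G V$ are imposed for $t>0$ only.

\begin{definition}[NGL, Definition~2]\label{df:cert}
A function $V$ as above is a \emph{reach-avoid-stay certificate (RAS-C)} with levels $0<\aS<\bS<\aRA<\bRA$ if it satisfies:
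\begin{enumerate}
  \item \emph{nonnegativity:} $V\ge0$ on $\R_+\times\X$;
  \item \emph{initial condition:} $V(0,\cdot)\le\aRA$ on $\X_0$;
  \item \emph{safety condition:} $V\ge\bRA$ on $\Unsafe$;
  \item \emph{decrease condition:} $\G V\le-\zeta(t)$ on $L_{\bRA}\setminus\interior\Target$, for some rate $\zeta$;
  \item \emph{goal condition:} $L_{\bS}\subseteq\Target$;
  \item \emph{stay condition:} $\G V\le-\xi(t)$ on $(\Target\cap L_{\bRA})\setminus\interior L_{\aS}$, for some rate $\xi$.
\end{enumerate}
\end{definition}

Theorem~1 of NGL asserts that an RAS-C guarantees the specification with
\begin{equation}\label{eq:probs}
  \varepsilon=1-\frac{\aRA}{\bRA}
  \qquad\text{and}\qquad
  \delta=1-\frac{\aS}{\bS}.
\end{equation}
From now on, $\varepsilon$ and $\delta$ have these values.
Two steps of the original proof need more than conditions 1--6.
It applies a supermartingale inequality to $Y$ after the path has entered $L_{\aS}$, where the sign of $\G V$ is unconstrained.
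It also uses the decrease rate $\zeta\vee\xi$ where the hypotheses supply only $\zeta\wedge\xi$.
We add one condition for each step.

\begin{definition}\label{df:strong}
An RAS-C is \emph{strong} if it also satisfies:
\begin{enumerate}\setcounter{enumi}{6}
  \item \emph{core condition:} $\G V\le0$ on $L_{\aS}$;
  \item \emph{common-rate condition:} $r\triangleq\zeta\wedge\xi$ is a rate.
\end{enumerate}
\end{definition}

\begin{remark}
Condition~8 is automatic for constant rates, which are the ones used in the algorithm of NGL.
\end{remark}

Every point of $L_{\bRA}\setminus L_{\aS}$ is covered by condition~4 or~6.
A strong RAS-C therefore satisfies
\begin{equation}\label{eq:signs}
  \G V\le-r(t)\ \text{ on }L_{\bRA}\setminus L_{\aS}
  \qquad\text{and}\qquad
  \G V\le0\ \text{ on }L_{\bRA}.
\end{equation}
Think of $|\G V|$ as a running charge and of $V$ as a final one, so that the \emph{cost} of a path between two times is
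\[
  C(\sigma,\tau)\triangleq Y_\tau+\int_\sigma^\tau|\G V(t,X_t)|\,\dd t.
\]
A path that climbs to the level $\bRA$ costs at least $\bRA$.
So does a path that lingers between $\aS$ and $\bRA$ for too long.
This observation gives the rule.

\begin{theorem}[corrected RAS rule]\label{th:main}
Let $V$ be a strong RAS-C, and choose $T<\infty$ with $\int_0^Tr(t)\,\dd t\ge\bRA$.
For every $x_0\in\X_0$ there are a stopping time $\tau\le T$ and an arrival event $A\in\F_\tau$, $A\subseteq\ERA$, such that
\[
  \Prob[\ERA]\ge\Prob[A]\ge\varepsilon
  \qquad\text{and}\qquad
  \Prob[\ES\mid A]\ge\delta.
\]
\end{theorem}

\begin{remark}
The arrival event is $A=\{Y_\tau\le\aS\}$.
Conditioning on it is implicit in the argument of NGL, which restarts the process from a certificate value of at most $\aS$.
The deadline is an additional conclusion; for constant rates one can take $T=\bRA/(\zeta\wedge\xi)$.
\end{remark}

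The only lemma we need is a form of Dynkin's formula.

\begin{lemma}\label{lm:cost}
Let $V\ge0$, and let $\sigma\le\tau$ be bounded stopping times such that $\G V(t,X_t)\le0$ whenever $\sigma<t<\tau$.
Then for every $\beta>0$,
\[
  \Exp[C(\sigma,\tau)\mid\F_\sigma]=Y_\sigma
  \qquad\text{and}\qquad
  \Prob[C(\sigma,\tau)\ge\beta\mid\F_\sigma]\le Y_\sigma/\beta.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:ito} to $\sigma\vee s$ and $\tau\vee s$, and take expectations given $\F_\sigma$.
Let $s\downarrow0$, using bounded convergence for $Y$ and monotone convergence for the time integral.
This gives the equality, and Markov's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Reach and avoid.}
Put
\[
  \tau\triangleq T\wedge\inf\{t\ge0\mid Y_t\notin(\aS,\bRA)\},
  \qquad A\triangleq\{Y_\tau\le\aS\}.
\]
The safety and goal conditions give $A\subseteq\ERA$.
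Outside $A$, either $Y_\tau\ge\bRA$ or $\tau=T$.
In both cases $C(0,\tau)\ge\bRA$, in the second by \eqref{eq:signs} and the choice of $T$.
Lemma~\ref{lm:cost} gives $1-\Prob[A]\le Y_0/\bRA\le1-\varepsilon$.

\emph{Stay.}
Put $\tau_n\triangleq(\tau+n)\wedge\inf\{t\ge\tau\mid Y_t\ge\bS\}$.
By \eqref{eq:signs}, Lemma~\ref{lm:cost} applies to $\tau\le\tau_n$, so
\[
  \Prob[Y_{\tau_n}\ge\bS\mid A]\le\aS/\bS=1-\delta.
\]
As $n\to\infty$, these events increase to $\{Y_t\ge\bS\text{ for some }t\ge\tau\}$.
The complement of that event lies in $\ES$ by the goal condition.
\end{proof}

Two complements are proved in the technical appendix.
The first is the reach-avoid claim of NGL (in their Theorem~1 and Corollary~1), with no added condition and with a deadline.

\begin{corollary}\label{cor:ra}
Let $V$ satisfy conditions 1--4, and choose $T<\infty$ with $\int_0^T\zeta(t)\,\dd t\ge\bRA$.
For every $x_0\in\X_0$ there is a random time $\tau\le T$ with $\Prob[\ERA]\ge\varepsilon$.
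If $\Target$ is closed, $\tau$ can be taken to be a stopping time.
\end{corollary}

The second gives the unconditional bound of Definition~\ref{df:spec}, at the price of the explicit deadline.

\begin{corollary}\label{cor:literal}
Let $V$ be a strong RAS-C.
For every $x_0\in\X_0$ there is a deterministic time $\tau$ with $\Prob[\ERA\cap\ES]\ge\varepsilon$.
In particular, the specification is satisfied whenever $\delta\le\varepsilon$.
\end{corollary}

\begin{remark}\label{rm:exit}
All stopping times to which we apply Lemma~\ref{lm:cost} occur no later than the first time $Y$ reaches $\bRA$.
It is therefore enough that $X$ remains in $\X$ up to that time: freeze it there, and the proofs are unchanged.
This holds, for example, if $V\ge\bRA$ on $\R_+\times\partial\X$.
\end{remark}

\section{Counterexamples}

We now show that none of the three departures from the printed theorem can simply be undone.

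\begin{proposition}\label{pr:counter}
Let $\varepsilon,\delta\in(0,1)$.
In each case below there are a system and a specification meeting the assumptions of NGL, and an RAS-C satisfying \eqref{eq:probs}, for which the stated conclusion holds for every a.s.\ finite random time $\tau$.
\begin{enumerate}
  \item[(a)] The rates are constant, so condition~8 holds, and $\Prob[\ES]=0$.
  \item[(b)] Condition~7 holds, and $\Prob[\ES]=0$.
  \item[(c)] Provided that $\delta>\varepsilon$: conditions 7 and~8 both hold, and $\Prob[\ES]<\delta$.
\end{enumerate}
\end{proposition}

Each case refutes the printed theorem.
We use the classical scale-function test.

\begin{proposition}[{\citealp[Proposition~5.5.22]{ks}}]\label{pr:scale}
Let $\dd X_t=f(X_t)\,\dd t+g(X_t)\,\dd W_t$ with $X_0=x_0\in(0,1)$, where $f$ and $g$ are continuous and $g>0$ on $(0,1)$.
Let $S$ be the exit time from $(0,1)$, and let $p'(x)=\exp\bigl(-\int_{1/2}^x2f/g^2\bigr)$.
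If $p(0+)=-\infty$ and $p(1-)=\infty$, then $S=\infty$ and $\sup_tX_t=1$ a.s.
If both limits are finite, then
\[
  \Prob\Bigl[\lim_{t\uparrow S}X_t=1\Bigr]=\frac{p(x_0)-p(0+)}{p(1-)-p(0+)}.
\]
\end{proposition}

The three examples below prove Proposition~\ref{pr:counter}.
All have $\X=[-1,1]$ and $V=x^2$, so that $\G V=2xf+g^2$.
Choose $\bRA\in(0,1)$ and set
\[
  \aRA=(1-\varepsilon)\bRA,\qquad
  \bS=\aRA/3,\qquad
  \aS=(1-\delta)\bS,\qquad
  \X_0=\{\sqrt{\aRA}\}.
\]
Unless stated otherwise, the target is $\{x^2\le\bS\}$ and the unsafe set is $\{\bRA\le x^2\le1\}$ at all times.
Conditions 1, 2, 3, and~5 are immediate in each example.
To make the coefficients globally Lipschitz, multiply them by a smooth compactly supported function of $x$ that equals one on $\X$.

\subsection{(a) Without the Core Condition}

Take $f(x)=x(1-2x^2/\aS)$ and $g(x)=x(1-x^2)$.
For $\aS\le x^2\le1$,
\[
  \G V\le x^2(3-4x^2/\aS)\le-\aS,
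\]
so conditions 4, 6, and~8 hold with $\zeta=\xi=\aS$.
The function
\[
  \frac{2f}{g^2}=\frac{2(1-2x^2/\aS)}{x(1-x^2)^2}
\]
equals $2/x+O(x)$ near $0$ and is at most $-2/(1-x)$ near $1$.
Hence, for some $c>0$, we have $p'\ge cx^{-2}$ near $0$ and $p'\ge c(1-x)^{-2}$ near $1$.
Both limits of $p$ are thus infinite.
By Proposition~\ref{pr:scale}, almost every path stays in $(0,1)$ and has supremum $1$.
A continuous path with these properties has $\limsup_{t\to\infty}X_t=1$.
It is outside the target at arbitrarily late times, so $\Prob[\ES]=0$.

\subsection{(b) Without the Common-Rate Condition}

Take $g=0$ and $f(t,x)=-x\bigl(a(x)+e^{-t}/6\bigr)$, where $a(x)=\bigl((2\bS-x^2)\vee0\bigr)^2$.
Then
\[
  \G V=-x^2\bigl(2a(x)+e^{-t}/3\bigr)\le0,
\]
which gives condition~7.
Let the unsafe set be empty, and put $J=\bigcup_{n\ge0}(2n,2n+1)$.
Let the target be $(-1,1)$ for $t\in J$ and $\{x^2\le\bS\}$ for $t\notin J$.
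Conditions 4 and~6 concern only points with $x^2\ge\aS$.
For $t\in J$ condition~4 is vacuous, and for $t\notin J$ we have $a\ge\bS^2$ on the target.
Both conditions therefore hold with the rates
\[
  \bigl(\zeta(t),\xi(t)\bigr)=
  \begin{cases}
    (1,\ \aS e^{-t}/3),&t\in J,\\
    (\aS e^{-t}/3,\ 2\aS\bS^2),&t\notin J.
  \end{cases}
\]
The solution satisfies $X_t^2=3\bS\exp\bigl(-(1-e^{-t})/3\bigr)$, since this expression always exceeds $2\bS$ and so $a$ vanishes along it.
It is outside the target at every $t\notin J$, so $\Prob[\ES]=0$.

\subsection{(c) Without Conditioning}

For $\eta>0$, take $f(x)=-\frac{1+\eta}{2}\,x(1-x^2)^2$ and $g(x)=x(1-x^2)$.
Then $\G V=-\eta g^2$, so $V$ is a strong RAS-C with $\zeta=\xi=\eta\aS(1-\bRA)^2$.
The points $0$ and $1$ are absorbing, and $p(x)=x^{2+\eta}$ up to an affine change.
By Proposition~\ref{pr:scale}, $X_t\to1$ with probability $\aRA^{1+\eta/2}$.
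Hence
\[
  \Prob[\ES]\le1-\bigl((1-\varepsilon)\bRA\bigr)^{1+\eta/2}.
\]
The right side tends to $\varepsilon$ as $\bRA\uparrow1$ and $\eta\downarrow0$, so it can be made smaller than $\delta$.
This also shows that the constant in Corollary~\ref{cor:literal} cannot be improved.

\section{Related Work}

\paragraph{Stochastic Lyapunov and Barrier Functions.}
Bounding an escape probability by a ratio of levels is classical \citep{kushner,khasminskii,prajna}.
Lemma~\ref{lm:cost} is standard, our stay step is the usual proof of Ville's maximal inequality, and the convergence argument for Corollary~\ref{cor:literal} is that of Kushner's stability theory.
We claim none of these as new.

\paragraph{Discrete-Time Reach-Avoid Certificates.}
The discrete-time rule is due to \citet{zikelic}.
The closest proof to ours, and the shortest earlier one we know, is that of \citet[Appendix~B.2]{badings}.
It applies Markov's inequality to the exit time, passes to a limit to show that this time is finite, and then applies Markov's inequality again to the exit value.
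We add the two quantities before applying the inequality.
This removes the termination argument and the limit.

\paragraph{Continuous-Time Certificates.}
The certificate, the constants, and the idea of stopping when $Y$ leaves the interval between $\aS$ and $\bRA$ are due to NGL.
Besides Markov's inequality, their proof invokes the d\'ebut theorem, a recurrence criterion and a supermartingale lemma from \citet{khasminskii}, optional stopping at unbounded times, a maximal inequality, and the Markov property.
The proof of Theorem~\ref{th:main} invokes none of these.
\citet{kong} build on the reach-avoid part of the rule, which our counterexamples do not affect.
\citet{xia} prove a reach-avoid rule for hybrid systems using Ville's inequality and a separate reachability step.
Other kinds of certificates treat robust reach-avoid-stay specifications \citep{meng}, finite-horizon reachability \citep{xue}, and almost-sure temporal specifications \citep{kordabad}.
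We know of no earlier source for the deadline form of this rule or for the failure of its stay claim.

\section{Conclusion \& Future Work}

With a suitable deadline, the reach-avoid bound of NGL is a single application of Markov's inequality to Dynkin's formula.
Under the core and common-rate conditions, a second application gives their stay bound, conditioned on arrival.
A verifier that uses constant rates and relies on Theorem~\ref{th:main} must check one more inequality, namely $\G V\le0$ on $L_{\aS}$.
For a time-independent certificate, this inequality is tight at any equilibrium in that set.
Finding an efficient way to verify it for neural certificates is a natural next step.

\section*{Technical Appendix}

\subsection{Proof of Corollary~\ref{cor:ra}}

\begin{proof}
Consider the stopping time
\[
  \psi\triangleq T\wedge\inf\{t\ge0\mid Y_t\ge\bRA\text{ or }(t,X_t)\in\interior\Target\}.
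\]
For $0<t<\psi$ we have $\G V(t,X_t)\le-\zeta(t)$.
By Lemma~\ref{lm:cost}, the event $B\triangleq\{C(0,\psi)<\bRA\}$ has probability at least $\varepsilon$.
On $B$ we have $\psi<T$ and $Y<\bRA$ on $[0,\psi]$, so $\psi$ is the infimum of the times at which the path is in $\interior\Target$.
If $\Target$ is closed, then $\tau=\psi$ gives $B\subseteq\ERA$.

In general, continuity shows that on $B$ there is a rational $q\in[0,T]$ with $(q,X_q)\in\Target$ and $\max_{t\le q}Y_t<\bRA$.
Let $\tau$ be the first such $q$ in a fixed enumeration of the rationals, and let $\tau=T$ if there is none.
Again $B\subseteq\ERA$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:literal}}

We use one more textbook fact: a nonnegative continuous martingale $Z$ converges a.s., and $\Exp[Z_\infty]\le\Exp[Z_0]$ \citep[Section~1.3]{ks}.

\begin{proof}
Let $\rho\triangleq\inf\{t\ge0\mid Y_t\ge\bRA\}$.
By \eqref{eq:signs} and Lemma~\ref{lm:cost}, $Z_t\triangleq C(0,t\wedge\rho)$ is a nonnegative continuous martingale for the filtration $(\F_{t\wedge\rho})_{t\ge0}$.
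Put $B\triangleq\{Z_\infty<\bRA\}$.
Then
\[
  \bRA\bigl(1-\Prob[B]\bigr)+\Exp[Z_\infty\mathbf{1}_B]\le Y_0\le\aRA,
\]
so $\Prob[B]\ge\varepsilon>0$.
In fact $\Prob[B]>\varepsilon$.
This is clear if $Y_0<\aRA$.
If $Y_0=\aRA$, then $Y$ initially spends a positive time in $(\aS,\bRA)$, so $Z_\infty>0$ by \eqref{eq:signs} and the second term on the left is positive.

On $B$ we have $\rho=\infty$ and $\int_0^\infty|\G V(t,X_t)|\,\dd t<\infty$, so $Y_t$ converges together with $Z_t$.
Its limit is at most $\aS$, since otherwise \eqref{eq:signs} and condition~8 would make the integral infinite.
The events
\[
  B_n\triangleq B\cap\{Y_t\le\bS\text{ for all }t\ge n\}
\]
therefore increase to $B$.
Choose $n$ with $\Prob[B_n]\ge\varepsilon$ and set $\tau=n$.
The safety and goal conditions give $B_n\subseteq\ERA\cap\ES$.
\end{proof}

\end{document}
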